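\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}

\renewenvironment{proof}{\par\noindent\textsc{Proof}\quad}{\hfill$\Box$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\Khm}[1]{\ensuremath{\mathcal{K}hm(#1)}}
\newcommand{\Kh}[1]{\ensuremath{\mathcal{K}h(#1)}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tags}{\mathcal{G}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\Act}{\mathbf{\Sigma}}
\newcommand{\LKhm}{\mathbf{L_{Khm}}}
\newcommand{\SKhm}{\mathbb{SKHM}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ax}[1]{\texttt{#1}}

\title{Remembering what can be achieved:}
\author{Claude}
\date{Autonomous unpublished manuscript}
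\subtitle{A short completeness proof for knowing how with intermediate constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li and Wang \cite{LW17} that their system $\SKhm$ for knowing how with intermediate constraints is sound and strongly complete for the class of all models, with no finite bound on the number of actions. Our canonical model has one kind of action, and its plans are handled by one short induction. The same construction gives models of polynomial size and puts satisfiability in NP.
\end{abstract}

\section{Introduction}

Among the epistemic logics that go beyond ``knowing that'', Wang's logic of knowing how \cite{Wang15,Wang18} explains knowledge in terms of plans. Its formula $\Kh{\psi,\phi}$ is true in a labelled transition system when a single sequence of actions takes every $\psi$-state to $\phi$-states without ever getting stuck. The ternary version $\Khm{\psi,\chi,\phi}$, proposed in \cite{Wang18}, asks in addition that $\chi$ hold at the states visited on the way. For instance, the plan $ab$ makes $\Khm{p,o,q}$ true in this model:
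\[
s_1:p\ \rel{\ a\ }\ s_2:o\ \rel{\ b\ }\ s_3:q\qquad\qquad s_4:o
\]
Li and Wang \cite{LW17} axiomatized the ternary operator by a system $\SKhm$ and proved it strongly complete.

The example shows the obstacle to such a proof. For the binary operator, Wang \cite{Wang15} takes maximal consistent sets as states, and realizes $\Kh{\alpha,\beta}$ by an action $\lr{\alpha,\beta}$ joining all $\alpha$-states to all $\beta$-states. But $s_2$ and $s_4$ above satisfy the same formulas, and identifying them would make the false formula $\Khm{o,\top,q}$ true. Li and Wang therefore attach syntactic markers to the maximal consistent sets and add a second kind of action which tests the marker. Their analysis of plans \cite[Propositions 10--12]{LW17} must then determine which kind of action can come first and which can follow which. It excludes some patterns by replacing markers with provably equivalent ones, and treats the others by an induction that goes back one or two steps according to the case. This is the closest earlier proof, and we know of no simpler one.\footnote{Proposition numbers refer to the arXiv version of \cite{LW17}. We have not been able to consult Li's thesis \cite{Li17}, which, as we recall, also treats this logic and proves it decidable. We claim no novelty for decidability.}

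We keep Wang's actions $\lr{\alpha,\beta}$, and we keep two ideas of Li and Wang: states have a second coordinate, and witness plans have at most two steps. What is new is that the second coordinate is a \emph{set of achievable goals}, and that transitions only bound this set from below. As a result, a plan for $\Khm{\psi,\chi,\phi}$ can be followed up to its last step through states with one and the same second coordinate, and the required conclusion is read off that coordinate. The second kind of action, the classification of action sequences and the replacement argument are no longer needed. The construction also works for finite sets of formulas. This extends the NP upper bound of Areces et al.\ \cite{ABCCDF26} from the binary operator to the ternary one, whose complexity they leave for future work.

Section~\ref{Sec.Logic} recalls the logic and checks soundness. Section~\ref{Sec.Proof} proves completeness, assuming only Lindenbaum's lemma and the elementary properties of maximal consistent sets, and then derives the complexity bound. Section~\ref{Sec.Concl} concludes.

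\section{The Logic}\label{Sec.Logic}

The language, semantics and proof system are those of \cite{LW17}.

\begin{definition}[Language]
Let $p$ range over a countable set $\BP$ of proposition letters. The formulas of $\LKhm$ are generated by
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Khm{\phi,\phi,\phi}.
\]
We put $\bot:=\neg\top$ and $\U\phi:=\Khm{\neg\phi,\top,\bot}$, and define the other connectives as usual.
\end{definition}

\begin{definition}[Model]
A model over a countable non-empty set $\Act$ of actions is a triple $\M=(\St,\R,\V)$ with $\St\neq\emptyset$, $\R:\Act\to2^{\St\times\St}$ and $\V:\St\to2^{\BP}$. We write $s\rel{a}t$ for $(s,t)\in\R(a)$, and $a(X)$ for the set of $a$-successors of states in $X\subseteq\St$.

A \emph{plan} is a sequence $\sigma=a_1\cdots a_n\in\Act^*$, possibly the empty sequence $\epsilon$. Given $X,C,Y\subseteq\St$, put $X_0=X$ and $X_k=a_k(X_{k-1})$. We say that $\sigma$ \emph{leads from $X$ to $Y$ via $C$} if
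\begin{itemize}
\item[(i)] every state in $X_{k-1}$ has an $a_k$-successor, for $1\leq k\leq n$;
\item[(ii)] $X_k\subseteq C$, for $0<k<n$;
\item[(iii)] $X_n\subseteq Y$.
\end{itemize}
\end{definition}

Two facts are immediate from the definition.
\begin{itemize}
\item[(P1)] A plan leading from $X$ to $Y$ via $C$ still does so if $X$ is made smaller and $C,Y$ are made larger.
\item[(P2)] If $a\tau$ leads from $X$ to $Y$ via $C$ and $\tau\neq\epsilon$, then $a(X)\subseteq C$ and $\tau$ leads from $a(X)$ to $Y$ via $C$.
\end{itemize}

\begin{definition}[Semantics]
Write $\sem{\phi}=\{s\in\St\mid\M,s\vDash\phi\}$. The clauses for $\top,\neg,\land$ are classical, $\M,s\vDash p$ iff $p\in\V(s)$, and
\[
\boxed{\ \M,s\vDash\Khm{\psi,\chi,\phi}\iff\text{some plan leads from $\sem{\psi}$ to $\sem{\phi}$ via $\sem{\chi}$.}\ }
\]
\end{definition}

In the terminology of \cite{LW17}, (i) and (ii) say here that the plan is strongly $\chi$-executable at every $\psi$-state. By (i), $X\neq\emptyset$ implies $X_n\neq\emptyset$. So some plan leads from $X$ to $\emptyset$ iff $X=\emptyset$, and hence $\U\phi$ says that $\phi$ is true at all states.

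\begin{definition}[Deductive System $\SKhm$]
The system $\SKhm$ is given in Table~\ref{tab:system}. We state the axioms as schemas, which absorbs the substitution rule of \cite{LW17}.
\end{definition}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|ll|}
\hline
\multicolumn{2}{|l|}{\textbf{Axioms}}\\
\ax{TAUT} & instances of propositional tautologies\\
\ax{DISTU} & $\U\phi\land\U(\phi\to\psi)\to\U\psi$\\
\ax{TU} & $\U\phi\to\phi$\\
\ax{4KhmU} & $\Khm{\psi,\chi,\phi}\to\U\Khm{\psi,\chi,\phi}$\\
\ax{5KhmU} & $\neg\Khm{\psi,\chi,\phi}\to\U\neg\Khm{\psi,\chi,\phi}$\\
\ax{EMPKhm} & $\U(\psi\to\phi)\to\Khm{\psi,\bot,\phi}$\\
\ax{COMPKhm}\quad & $\Khm{\psi,\chi,\theta}\land\Khm{\theta,\chi,\phi}\land\U(\theta\to\chi)\to\Khm{\psi,\chi,\phi}$\\
\ax{ONEKhm} & $\Khm{\psi,\chi,\phi}\land\neg\Khm{\psi,\bot,\phi}\to\Khm{\psi,\bot,\chi}$\\
\ax{UKhm} & $\U(\psi'\to\psi)\land\U(\chi\to\chi')\land\U(\phi\to\phi')\land\Khm{\psi,\chi,\phi}$\\
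 & \qquad$\to\Khm{\psi',\chi',\phi'}$\\
\multicolumn{2}{|l|}{\textbf{Rules}}\\
\ax{MP} & from $\phi$ and $\phi\to\psi$ infer $\psi$\\
\ax{NECU} & from $\phi$ infer $\U\phi$\\
\hline
\end{tabular}
\medskip
\caption{System $\SKhm$}\label{tab:system}
\end{table}

\begin{theorem}\label{thm:sound}
Every theorem of $\SKhm$ is valid in all models.
\end{theorem}
\begin{proof}
The first five axioms are valid, and the rules preserve validity, because $\U$ is the universal modality and the truth of $\Khm{\psi,\chi,\phi}$ is independent of the state. For \ax{EMPKhm} use $\epsilon$, and for \ax{UKhm} use (P1). For \ax{COMPKhm} concatenate the two plans: the states at the junction satisfy $\theta$, hence $\chi$. For \ax{ONEKhm}, a witness of $\Khm{\psi,\chi,\phi}$ of length at most one also witnesses $\Khm{\psi,\bot,\phi}$, while the first action of a longer one witnesses $\Khm{\psi,\bot,\chi}$.
\end{proof}

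\section{Completeness}\label{Sec.Proof}

Fix a maximal consistent set (MCS) $\Gamma$. We first restate the axioms as facts about sets, and then build a model of $\Gamma$ from these facts.

\begin{definition}
Let $\Phi$ be the set of all MCSs that include $\{\theta\mid\U\theta\in\Gamma\}$, and put
\[
[\phi]=\{\Delta\in\Phi\mid\phi\in\Delta\},\qquad
K(\psi,\chi)=\{\phi\mid\Khm{\psi,\chi,\phi}\in\Gamma\}.
\]
\end{definition}

Thus $K(\psi,\chi)$ is the set of goals which, according to $\Gamma$, can be achieved from $\psi$ while maintaining $\chi$. By \ax{TU}, $\Gamma\in\Phi$. Maximal consistency gives
\begin{equation}\label{eq:bool}
[\top]=\Phi,\qquad[\neg\phi]=\Phi\setminus[\phi],\qquad[\phi\land\psi]=[\phi]\cap[\psi],
\end{equation}
and \ax{4KhmU} and \ax{5KhmU} give
\begin{equation}\label{eq:global}
[\Khm{\psi,\chi,\phi}]=
\begin{cases}
\Phi&\text{if }\phi\in K(\psi,\chi),\\
\emptyset&\text{otherwise.}
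\end{cases}
\end{equation}
The next proposition is routine; compare \cite[Propositions 7 and 8]{LW17}.

\begin{proposition}\label{prop:K}
The following hold for all formulas.
\begin{itemize}
\item[(K1)] If $[\psi]\subseteq[\phi]$, then $\phi\in K(\psi,\bot)$.
\item[(K2)] If $\phi\in K(\psi,\chi)$, $[\psi']\subseteq[\psi]$, $[\chi]\subseteq[\chi']$ and $[\phi]\subseteq[\phi']$, then $\phi'\in K(\psi',\chi')$.
\item[(K3)] If $\theta\in K(\psi,\chi)$ and $[\theta]\subseteq[\chi]$, then $K(\theta,\chi)\subseteq K(\psi,\chi)$.
\item[(K4)] If $\phi\in K(\psi,\chi)$, then $\phi\in K(\psi,\bot)$ or $\chi\in K(\psi,\bot)$.
\item[(K5)] If $\phi\in K(\psi,\chi)$ and $[\psi]\neq\emptyset$, then $[\phi]\neq\emptyset$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose $[\alpha]\subseteq[\beta]$. By Lindenbaum's lemma $\{\theta\mid\U\theta\in\Gamma\}\cup\{\alpha,\neg\beta\}$ is inconsistent, so $\vdash\theta_1\to(\cdots\to(\theta_k\to(\alpha\to\beta)))$ for some $k\geq0$ and $\U\theta_1,\dots,\U\theta_k\in\Gamma$. By \ax{NECU} and $k$ uses of \ax{DISTU}, $\U(\alpha\to\beta)\in\Gamma$.

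Given this, (K1)--(K4) are \ax{EMPKhm}, \ax{UKhm}, \ax{COMPKhm} and \ax{ONEKhm}, respectively. For (K5), let $\phi\in K(\psi,\chi)$ and $[\phi]=\emptyset$. By (K2), $\Gamma$ contains $\Khm{\neg\neg\psi,\top,\bot}$. This formula is $\U\neg\psi$, so $[\psi]=\emptyset$.
\end{proof}

A state of our model is an MCS together with a set of goals, called its \emph{tag}. The action $\lr{\alpha,\beta}$ moves from $\alpha$ to $\beta$. It may be taken if $\Gamma$ says that this needs no intermediate state, or if $\beta$ is in the current tag. The new tag must contain every goal that can be achieved from $\alpha$ by way of $\beta$.

\begin{definition}[Canonical Model]\label{def:canonical}
Let $\Tags=\{K(\alpha,\beta)\mid\alpha,\beta\in\LKhm\}$. The model $\M^c$ has the set of states $\Phi\times\Tags$, and its actions are all pairs $\lr{\alpha,\beta}$ of formulas. A letter $p$ is true at $(\Delta,G)$ iff $\Delta\in[p]$, and $(\Delta,G)\rel{\lr{\alpha,\beta}}(\Delta',G')$ iff
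\[
\Delta\in[\alpha],\qquad\beta\in K(\alpha,\bot)\cup G,\qquad\Delta'\in[\beta],\qquad K(\alpha,\beta)\subseteq G'.
\]
We write $\widehat{\phi}$ for the set of states $[\phi]\times\Tags$.
\end{definition}

Call $\lr{\alpha,\beta}$ \emph{enabled} at $(\Delta,G)$ if the first two conditions hold. Wherever it is enabled, its set of successors is
\[
T(\alpha,\beta)=[\beta]\times\{G'\in\Tags\mid K(\alpha,\beta)\subseteq G'\}.
\]
The second factor has $K(\alpha,\beta)$ as an element. So $T(\alpha,\beta)\neq\emptyset$ iff $[\beta]\neq\emptyset$, and $T(\alpha,\beta)\subseteq\widehat{\delta}$ iff $[\beta]\subseteq[\delta]$, for any formula $\delta$.

The main step is to show that plans achieve no more than $\Gamma$ allows. For this it suffices to watch a single tag.

\begin{proposition}\label{prop:plan}
Let $G=K(\psi,\chi)$, and let $\theta$ satisfy $K(\theta,\chi)\subseteq G$. If a plan $\sigma$ leads from $[\theta]\times\{G\}$ to $\widehat{\phi}$ via $\widehat{\chi}$, then $\phi\in G$.
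\end{proposition}
\begin{proof}
We use induction on the length of $\sigma$, for all $\theta$ at once. If $\sigma=\epsilon$ or $[\theta]=\emptyset$, then $[\theta]\subseteq[\phi]$, so $\phi\in K(\theta,\chi)\subseteq G$ by (K1) and (K2).

Otherwise $\sigma=\lr{\alpha,\beta}\tau$, where $\lr{\alpha,\beta}$ is enabled throughout the non-empty set $[\theta]\times\{G\}$ and takes it to $T(\alpha,\beta)$. Thus $[\theta]\subseteq[\alpha]$ and $\beta\in K(\alpha,\bot)\cup G$. By (K2),
\begin{equation}\label{eq:chain}
K(\alpha,\bot)\subseteq K(\alpha,\chi)\subseteq K(\theta,\chi)\subseteq G,
\end{equation}
and therefore $\beta\in G$. If $\tau=\epsilon$, then $[\beta]\subseteq[\phi]$, so $\phi\in G$ by (K2).

If $\tau\neq\epsilon$, then by (P2), $[\beta]\subseteq[\chi]$ and $\tau$ leads from $T(\alpha,\beta)$ to $\widehat{\phi}$ via $\widehat{\chi}$. Now (K2) and \eqref{eq:chain} give $K(\alpha,\beta)\subseteq K(\alpha,\chi)\subseteq G$, so $[\beta]\times\{G\}\subseteq T(\alpha,\beta)$. Also $K(\beta,\chi)\subseteq G$ by (K3). By (P1), the induction hypothesis applies to $\tau$ with $\beta$ in place of $\theta$, and yields $\phi\in G$.
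\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
In $\M^c$ we have $\sem{\delta}=\widehat{\delta}$ for every formula $\delta$.
\end{lemma}
\begin{proof}
We use induction on $\delta$. Letters are covered by the definition of $\M^c$, and $\top,\neg,\land$ by \eqref{eq:bool}. For $\delta=\Khm{\psi,\chi,\phi}$, by \eqref{eq:global} and the induction hypothesis we have to show:
\[
\text{some plan leads from $\widehat{\psi}$ to $\widehat{\phi}$ via $\widehat{\chi}$}\iff\phi\in K(\psi,\chi).
\]

\textbf{Left to Right:} Apply (P1) and Proposition~\ref{prop:plan} with $\theta=\psi$.

\textbf{Right to Left:} If $[\psi]=\emptyset$, take $\epsilon$. Otherwise $[\phi]\neq\emptyset$ by (K5), and (K4) leaves two cases.
\begin{itemize}
\item $\phi\in K(\psi,\bot)$. Take the plan $\lr{\psi,\phi}$. It is enabled throughout $\widehat{\psi}$, and $\emptyset\neq T(\psi,\phi)\subseteq\widehat{\phi}$.
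\item $\chi\in K(\psi,\bot)$. Take the plan $\lr{\psi,\chi}\lr{\chi,\phi}$. The first action is enabled throughout $\widehat{\psi}$, and $\emptyset\neq T(\psi,\chi)\subseteq\widehat{\chi}$ by (K5). Every tag occurring in $T(\psi,\chi)$ includes $K(\psi,\chi)$ and so contains $\phi$. Hence the second action is enabled throughout $T(\psi,\chi)$, and $\emptyset\neq T(\chi,\phi)\subseteq\widehat{\phi}$.
\end{itemize}
In both cases the plan leads from $\widehat{\psi}$ to $\widehat{\phi}$ via $\widehat{\chi}$.
\end{proof}

\begin{theorem}\label{thm:complete}
Every $\SKhm$-consistent set of formulas is satisfiable, in a model over any prescribed countably infinite set of actions. In particular, $\SKhm$ is strongly complete for the class of all models.
\end{theorem}
\begin{proof}
Extend the set to an MCS $\Gamma$. Since $\Gamma\in\Phi$, Lemma~\ref{lem:truth} gives $\M^c,(\Gamma,G)\vDash\Gamma$ for any $G\in\Tags$. The actions of $\M^c$ form a countably infinite set, so they can be renamed as prescribed.
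\end{proof}

\begin{remark}
As in \cite{LW17}, where the actions of the canonical model are built from $\Gamma$, the class of all models puts no finite bound on the number of actions. This is necessary when $\BP$ is infinite. Consider a formula saying that $p$ holds somewhere, that $p,q_0,\dots,q_k$ are pairwise incompatible, and that $\Khm{p,\bot,q_i}$ holds for each $i$. It is satisfiable, hence consistent, but its witness plans must be $k+1$ different single actions.
\end{remark}

The completeness proof is now finished. Since Proposition~\ref{prop:plan} and Lemma~\ref{lem:truth} never form new formulas, they also give small models. We use the familiar selection of witnesses from the NP bound for S5 \cite{Ladner77}, a bound on which \cite{ABCCDF26} relies as well.

\begin{corollary}
Let $F$ consist of $\top$, $\bot$ and the subformulas of $\delta$, and let $n=|F|$. If $\delta$ is satisfiable, then it has a model with at most $n^4$ states and $n^2$ actions. Satisfiability in the class of all models is in NP, and it is NP-complete if $\BP$ is infinite.
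\end{corollary}
\begin{proof}
A \emph{certificate} for $\delta$ consists of a set $\Phi'$ with at most $n^2$ elements and sets $[\alpha]'\subseteq\Phi'$ and $K'(\alpha,\beta)\subseteq F$ for $\alpha,\beta\in F$. We require that $[\delta]'\neq\emptyset$, and that these data satisfy all instances of \eqref{eq:bool}, \eqref{eq:global} and (K1)--(K5) that mention only formulas in $F$. A certificate can be guessed and checked in polynomial time.

If $\delta$ is satisfiable, then by Theorem~\ref{thm:sound} it lies in some MCS $\Gamma$. Form $\Phi'$ by choosing one element of $[\alpha]\setminus[\beta]$ for each pair $\alpha,\beta\in F$ for which there is one. Put $[\alpha]'=[\alpha]\cap\Phi'$ and $K'(\alpha,\beta)=K(\alpha,\beta)\cap F$. Then $[\alpha]'\subseteq[\beta]'$ iff $[\alpha]\subseteq[\beta]$; taking $\beta=\bot$, also $[\alpha]'=\emptyset$ iff $[\alpha]=\emptyset$. So all the required properties are inherited, and we have a certificate.

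Conversely, given a certificate, apply Definition~\ref{def:canonical} to it with formulas ranging over $F$, and make letters outside $F$ false. There are at most $n^2$ tags, hence at most $n^4$ states, and there are $n^2$ actions. The proofs of Proposition~\ref{prop:plan} and Lemma~\ref{lem:truth} for formulas in $F$ use only the properties required of a certificate. So $\delta$ holds at every state with first coordinate in $[\delta]'\neq\emptyset$. Finally, for infinite $\BP$, NP-hardness is inherited from propositional logic.
\end{proof}

\section{Conclusions}\label{Sec.Concl}

We have reproved the strong completeness of $\SKhm$ by tagging maximal consistent sets with sets of achievable goals. The tag $K(\psi,\chi)$ serves both directions of the truth lemma. It permits the second step of the plan $\lr{\psi,\chi}\lr{\chi,\phi}$, and it remains a possible tag throughout any plan that starts from all $\psi$-states and maintains $\chi$, which prevents such a plan from achieving anything more.

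It would be natural to try the same tags on weaker notions of executability, such as the one suggested at the end of \cite{LW17}. Our construction says nothing about a fixed finite set of actions, for which the remark above shows that further axioms are needed.

\end{document}
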